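# EXISTENCE THEOREMS FOR PARETO OPTIMIZATION: REFLEXIVE COST SPACES OR σ-COMPACT CONTROL SPACES

Claude

*Autonomous unpublished manuscript*

*Subject classifications* (2020). Primary 49J27, 46A55; Secondary 90C29, 54H05.

**1. Introduction.** When the cost of a control problem lies in an ordered Banach space $Z$, the existence of a Pareto optimum rests on some form of compactness. Olech [14] treated finite dimensional $Z$. Cesari and Suryanarayana [6] (see also [7]) treated reflexive spaces ordered by cones with the angle property, and Avgerinos and Papageorgiou [1] treated separable reflexive lattices. Fatou lemmas for nonreflexive spaces, such as those of Balder and Hess [2], impose weak compactness conditions on the values. The theorem of [6] also requires the control space $U$ to be σ-compact, which looks like a mere convenience for measurable selection. We ask what this hypothesis really does.

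It does the work of reflexivity. For Suslin metric control spaces and cones with the angle property, we prove that the existence theorem holds *if and only if $Z$ is reflexive or $U$ is σ-compact* (Theorem 1). Here Cesari's property (Q) is taken in a scalarized form. The two forms agree when $Z$ is reflexive, and when the data do not depend on the state. In general the scalarized form is stronger, and (Q) alone does not suffice (Remark 2). Theorem 1 contains the theorem of [6]. For σ-compact $U$ it covers cost spaces such as $L_1$, $c_0$ and $C[0,1]$, which lack even the Radon–Nikodým property.

The reason is a property of convex sets which appears to be new (Theorem 2). Its proof also shows that a bounded closed convex set is weakly compact as soon as its support points are covered by countably many weakly compact sets. The nearest results known to us are those of James [12], Fonf and Lindenstrauss [11], and Cascales, Orihuela and Pérez [4, Theorem 6]. They assume that all functionals of some class attain their extrema, whereas here attainment has to be proved. For other properties of the set of support points see De Bernardi and Veselý [8].

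**2. The main statements.** All Banach spaces are real and nonzero. Let $\Lambda\neq\{0\}$ be a closed convex cone in $Z$, and write $z\le z'$ for $z'-z\in\Lambda$. After rescaling, the *angle property* of [6] says that for some $a\in Z^*$
$$\|\lambda\|\le a\lambda\qquad(\lambda\in\Lambda).\tag{1}$$
Let $\Lambda^\#$ be the open set of those $p\in Z^*$ whose infimum over the unit vectors of $\Lambda$ is positive. Let $U$ be a nonempty Suslin metric space, that is, a continuous image of the Baire space $\mathcal N=\mathbb N^{\mathbb N}$. Polish spaces and σ-compact metric spaces are Suslin.

The remaining data follow [6]. $G$ is a metric space with a finite complete measure $\mu$, whose σ-algebra $\alpha$ contains the Borel sets. $Y$ is a separable metric space and $B$ is a Banach space. Nonempty sets $A(t)\subset Y$ and $U(t,y)\subset U$ are given for $t\in G$, $y\in A(t)$, with graphs $A$ and $S$, together with functions $f:S\to B$ and $g:S\to Z$. We require condition (C): there are compact sets $K\subset G$, with $\mu(G\setminus K)$ arbitrarily small, such that the parts $A_K$, $S_K$ of $A$, $S$ over $K$ are closed and $f$, $g$ are weakly continuous on $S_K$.

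$X$ is a topological space and $X_0\subset X$. To each $x\in X_0$ correspond $Lx\in L_1(G,B)$ and a measurable $Mx:G\to Y$. If $x_k\in X_0$ and $x_k\to x$, we require that $x\in X_0$ and that, along a subsequence, $Lx_k\to Lx$ weakly and $Mx_k\to Mx$ in measure. A pair $(x,u)$, with $x\in X_0$ and $u:G\to U$ measurable, is *admissible* if
$$(t,Mx(t),u(t))\in S,\qquad Lx(t)=f(t,Mx(t),u(t))\quad\text{a.e.},$$
and its cost $I[x,u]=\int_G g(t,Mx(t),u(t))\,d\mu$ exists as a Bochner integral.

A class $\Omega$ of admissible pairs is *closed* if, whenever $(x_k,u_k)\in\Omega$, $x_k\to x$ and $(x,u)$ is admissible, some $(x,\bar u)\in\Omega$ has $I[x,\bar u]\le I[x,u]$. A *Pareto optimum* is a pair in $\Omega$ whose cost is a minimal element of $I(\Omega)$.

For $(t,y)\in A$ and $p\in\Lambda^\#$ put
$$Q(t,y)=[\,(g(t,y,u)+\lambda,\ f(t,y,u))\mid u\in U(t,y),\ \lambda\in\Lambda\,],$$
$$Q_p(t,y)=[\,(pz,v)\mid (z,v)\in Q(t,y)\,].$$
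Property (Q) at $(t,y_0)$ is the equality
$$Q(t,y_0)=\bigcap_{\epsilon>0}\operatorname{cl}\operatorname{co}\bigcup[\,Q(t,y)\mid y\in A(t),\ d(y,y_0)\le\epsilon\,].$$
We say that *property* (Q$_s$) holds at $(t,y_0)$ if $Q(t,y_0)$ is closed and convex and, for every $p\in\Lambda^\#$,
$$\operatorname{cl}Q_p(t,y_0)=\bigcap_{\epsilon>0}\operatorname{cl}\operatorname{co}\bigcup[\,Q_p(t,y)\mid y\in A(t),\ d(y,y_0)\le\epsilon\,].\tag{2}$$
The sets $Q_p$ are not assumed closed. If $Q(t,y)$ does not depend on $y$, both properties say only that it is closed and convex.

We call the problem *regular* if $\Omega$ is a nonempty closed class and the following hold.

(R1) There is $\varphi\in L_1(G,Z)$ with $\varphi(t)\le g(t,y,u)$ on $S$.

(R2) If the costs of $(x_k,u_k)\in\Omega$ have a common upper bound, then $(x_k)$ has a convergent subsequence.

(R3) For almost all $t$, property (Q$_s$) holds at every $(t,y)$, $y\in A(t)$.

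**THEOREM 1.** *For a Banach space $Z$ and a Suslin metric space $U$, the following are equivalent.*

(i) *$Z$ is reflexive or $U$ is σ-compact.*

(ii) *For every cone $\Lambda\subset Z$ with the angle property, every regular problem with control space $U$, and every $(x_0,u_0)\in\Omega$, there is a Pareto optimum of cost $\le I[x_0,u_0]$.*

(iii) *Every such problem in which $Y$ is a single point has a Pareto optimum.*

For a subset $C$ of a Banach space $E$, let $\widehat C$ be its weak\* closure in $E^{**}$. Given a cone $\Lambda\subset E$, call a point of $C$ *properly minimal* if it minimizes some $p\in\Lambda^\#$ over $C$.

**THEOREM 2.** *Let the cone $\Lambda\subset E$ satisfy* (1), *and let $C\subset E$ be a nonempty closed convex set on which $a$ is bounded below. Then at least one of the following holds.*

(a) $\widehat C\subset C+\widehat\Lambda$.

(b) *The properly minimal points of $C$ contain a weakly closed subset of $E$ which, in the weak topology, is homeomorphic to $\mathcal N$.*

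*In particular,* (a) *holds if $C=\Sigma+\Lambda$, where $\Sigma$ is a countable union of weakly compact sets.*

**3. Proof of Theorem 2.** Let $C\subset E$ be nonempty, closed and convex, so that $\widehat C\cap E=C$. For $p\in E^*$ and $\xi\in E^{**}$ we write $p\xi$ for $\xi(p)$. Call $(p,\xi)$ a *supporting pair* if $\xi\in\widehat C$ and $p\xi\le p\eta$ for all $\eta\in\widehat C$. Norm limits of supporting pairs are supporting pairs.

The theorem of Brøndsted and Rockafellar [3], applied to the support function of $C$ on $E^*$, reads as follows.

(BR) *If $\zeta\in\widehat C$, $\delta,\epsilon>0$ and $p\zeta\le\inf_Cp+\delta\epsilon$, then there is a supporting pair $(p',\xi')$ with $\|p'-p\|\le\delta$ and $\|\xi'-\zeta\|\le\epsilon$.*

We use (BR) to move supporting pairs toward $E$ without reaching it in finitely many steps. As long as a pair stays outside $E$, it can be moved in infinitely many separated ways.

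**LEMMA 1.** *Let $W\subset E^*$ be open, and suppose there is a supporting pair $(p,\xi)$ with $p\in W$ and $\xi\notin E$. Then the points of $C$ which minimize members of $W$ contain a weakly closed subset of $E$ which is weakly homeomorphic to $\mathcal N$.*

PROOF. For $\xi\notin E$ put
$$\rho(\xi)=\operatorname{dist}(\xi,E),\qquad D(\xi)=[\,z\in E\mid \|z-\xi\|\le4\rho(\xi)\,].$$
The set $D(\xi)$ is nonempty, closed and convex. We first prove a branching statement.

(∗) *Given a supporting pair $(p,\xi)$ with $\xi\notin E$, and $\delta>0$, there are supporting pairs $(p_n,\xi_n)$, $n\ge1$, with $\|p_n-p\|\le\delta$ and $0<\rho(\xi_n)\le\rho(\xi)/2$, such that the sets $D(\xi_n)$ are disjoint subsets of $D(\xi)$ and form a locally finite family in the weak topology of $E$.*

Write $\rho=\rho(\xi)$. Any convex set $C'\subset E$ with $\xi\in\widehat{C'}$ contains a point $z$ with $\|z-\xi\|<3\rho$. Indeed, take $w\in E$ with $\|\xi-w\|<3\rho/2$. If $C'$ missed the open ball of radius $3\rho/2$ about $w$, some $q$ of norm one would satisfy $q(z-w)\ge3\rho/2$ on $C'$. The same inequality would then hold at $\xi$, which is impossible.

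Put $\theta_n=1/(50n)$. In the manner of James [12], choose inductively $q_n\in E^*$ and $z_n\in C$ with
$$\|q_n\|\le1,\qquad q_n\xi>\rho/2,\qquad q_nz_k=0\quad(k<n),$$
$$q_kz_n>\rho/2\quad(k\le n),\qquad pz_n<\inf\nolimits_Cp+\delta\theta_n\rho/2,\qquad\|z_n-\xi\|<3\rho.$$
The functional $q_n$ exists because $\xi$ is at distance at least $\rho$ from the span of $z_1,\dots,z_{n-1}$. The point $z_n$ exists because its first two conditions define a convex subset of $C$ whose weak\* closure contains $\xi$.

We have $\|z_n-z_k\|>\rho/2$ for $n\ne k$. Moreover, $(z_n)$ has no weak cluster point. Such a point $z$ would lie in the closed span of the sequence, so that $q_kz\to0$, and yet $q_kz\ge\rho/2$ for all $k$. Hence the closed balls with centers $z_n$ and radii $\rho/(5n)$ are disjoint and, since the radii tend to zero, weakly locally finite.

The point $\zeta_n=(1-\theta_n)z_n+\theta_n\xi$ lies in $\widehat C$, and
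$$\rho(\zeta_n)=\theta_n\rho,\qquad p\zeta_n\le\inf\nolimits_Cp+\delta\theta_n\rho/2.$$
By (BR) there is a supporting pair $(p_n,\xi_n)$ with $\|p_n-p\|\le\delta$ and $\|\xi_n-\zeta_n\|\le\theta_n\rho/2$. Then
$$\theta_n\rho/2\le\rho(\xi_n)\le3\theta_n\rho/2,\qquad\|\xi_n-z_n\|\le4\theta_n\rho.$$
Thus $D(\xi_n)$ lies in the ball with center $z_n$ and radius $10\theta_n\rho=\rho/(5n)$, and this ball lies in $D(\xi)$. This proves (∗).

Now start from the given pair, and choose $r>0$ so that the closed ball of radius $r$ about $p$ lies in $W$. Apply (∗) repeatedly, with $\delta=2^{-k}r$ at the $k$th stage. We obtain supporting pairs $(p_s,\xi_s)$ indexed by the finite sequences $s$ of positive integers. By induction on $k$, the sets $D(\xi_s)$ with $|s|=k$ are disjoint and weakly locally finite. The union of any subfamily of them is therefore weakly closed.

For $\sigma\in\mathcal N$ the sets $D(\xi_{\sigma|k})$ decrease, and their diameters are at most $8\cdot2^{-k}\rho(\xi)$. They have a single common point $z_\sigma$, and $\xi_{\sigma|k}\to z_\sigma$ in norm. Also $p_{\sigma|k}$ converges in norm to some $p_\sigma\in W$. Hence $z_\sigma\in C$, and $z_\sigma$ minimizes $p_\sigma$ over $C$. The set
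$$H=[\,z_\sigma\mid\sigma\in\mathcal N\,]=\bigcap_k\bigcup_{|s|=k}D(\xi_s)$$
is weakly closed. The bijection $\sigma\mapsto z_\sigma$ is norm continuous. Its inverse is weakly continuous, because each $H\cap D(\xi_s)$ is relatively weakly open in $H$. ∎

PROOF OF THEOREM 2. Suppose (b) fails. By Lemma 1, every supporting pair $(p,\zeta)$ with $p\in\Lambda^\#$ has $\zeta\in E$. We deduce (a) by the density argument of [4, Proposition 4].

Inequality (1) persists on $\widehat\Lambda$. Hence $\Delta=[\,\lambda\in\widehat\Lambda\mid a\lambda=1\,]$ is a nonempty weak\* compact convex subset of the unit ball. Let $\xi\in\widehat C$. Since $a$ is bounded below on $\widehat C$, the set $\widehat C\cap(\xi-\widehat\Lambda)$ is bounded, and so weak\* compact. Let $\eta$ minimize $a$ on it. It suffices to show that $\eta\in E$.

For $\delta>0$ the set $\eta-\delta\Delta$ misses $\widehat C$. Strict separation gives $q\in E^*$ with
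$$q\eta-\delta\min\nolimits_\Delta q<\inf\nolimits_Cq\le q\eta.$$
Thus $\min_\Delta q>0$, and we normalize it to be $1$. By (BR) there is a supporting pair $(p,\zeta)$ with $\|p-q\|\le1/2$ and $\|\zeta-\eta\|\le2\delta$. Since $p\ge1/2$ on $\Delta$, we have $p\in\Lambda^\#$, and so $\zeta\in E$. As $\delta$ is arbitrary, $\eta\in E$.

Finally, if $C=\Sigma+\Lambda$, every properly minimal point lies in $\Sigma$. When $\Sigma$ is a countable union of weakly compact sets, so is any weakly closed set contained in it. Since $\mathcal N$ is not σ-compact, (b) fails. ∎

**COROLLARY 1.** *A nonempty bounded closed convex set $C$ in a Banach space is weakly compact if its support points are covered by countably many weakly compact sets.*

PROOF. Each $p\ne0$ attains its minimum on $\widehat C$. By Lemma 1 with $W=E^*\setminus\{0\}$, it does so at a point of $C$. A bounded closed convex set on which all functionals attain their minima is weakly compact, by James' theorem [12]. ∎

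REMARK 1. In the last assertion of Theorem 2, bounded sets of properly minimal points need not be relatively weakly compact. In $\mathbb R\times c_0$, with unit vectors $e_n\in c_0$, take
$$\Lambda=[\,(s,w)\mid\|w\|\le s\,],\qquad z_n=\big(\tfrac12,\ e_n+\tfrac1{10}(e_1+\dots+e_n)\big),\qquad\Sigma=\bigcup_{m,n}\operatorname{co}\{0,z_m,z_n\}.$$
The sum of any three distinct $z_n$ lies in $\Lambda$, so $C=\Sigma+\Lambda$ is convex. The coordinatewise limit $(\frac12,(\frac1{10},\frac1{10},\dots))$ of $z_n$ satisfies the inequality defining $\Lambda$. Terms whose indices tend to infinity are therefore absorbed into $\Lambda$ in the limit, so $C$ is closed. Each $z_n$ minimizes the functional $s-\frac12w(n)$, which lies in $\Lambda^\#$, and $(z_n)$ has no weak cluster point.

**4. Proof of Theorem 1.** We first relate the scalarized sets to the bidual.

**LEMMA 2.** *Assume* (R1), *and let $Q=Q(t,y_0)$ be convex. If $\xi\in Z^{**}$, $v\in B$, and $(p\xi,v)\in\operatorname{cl}Q_p(t,y_0)$ for all $p\in\Lambda^\#$, then $(\xi,v)\in\widehat Q$. Moreover,* (Q$_s$) *implies* (Q), *and the converse holds if $Z$ is reflexive.*

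PROOF. If $(\xi,v)\notin\widehat Q$, there are $p\in Z^*$ and $q\in B^*$ with
$$p\xi+qv<\inf[\,pz+qw\mid(z,w)\in Q\,].$$
The infimum is finite, so $p\ge0$ on $\Lambda$. Since $az\ge a\varphi(t)$ on $Q$, the inequality persists for $p'=p+\delta a$ with small $\delta>0$. Then $p'\in\Lambda^\#$ and $(p'\xi,v)\notin\operatorname{cl}Q_{p'}(t,y_0)$. This proves the first assertion. Applied to $\xi\in Z$, it shows that (Q$_s$) implies (Q).

Next, any point $(r,v)$ of the right side of (2) can be written
$$(r,v)=\lim(pz_k,v_k),\qquad(z_k,v_k)\in\operatorname{co}\bigcup[\,Q(t,y)\mid y\in A(t),\ d(y,y_0)\le1/k\,].\tag{3}$$
The sequence $(z_k)$ is bounded, because $z_k\in\varphi(t)+\Lambda$ and $p\in\Lambda^\#$. If $Z$ is reflexive, it has a weak cluster point $z$. Then $pz=r$, and (Q) gives $(z,v)\in Q$. ∎

Thus the hypotheses of [6] make the problem regular.

PROOF THAT (i) IMPLIES (ii). Put $I_0=I[x_0,u_0]$. Let $m$ be the infimum of $aI$ over the pairs in $\Omega$ with $I\le I_0$; it is finite by (R1). By (1), any such pair with $aI=m$ is a Pareto optimum. Take a minimizing sequence $(x_k,u_k)$. Passing to a subsequence, we may assume that $x_k\to x\in X_0$, $Lx_k\to Lx$ weakly, and $Mx_k\to Mx$ a.e. Put $g_k(t)=g(t,Mx_k(t),u_k(t))$.

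After discarding a null set, $G$ is a countable union of compact sets $K$ as in (C). Then $G$ is separable, $S$ is a Borel set, and the sets $A(t)$, $U(t,y)$ are closed. The functions $f$ and $g$ have separable ranges, so they are norm Borel by Pettis' theorem. Let $Z'$ be a closed separable subspace containing the range of $g$, and hence all costs. By the Hahn–Banach and Lindelöf theorems there are $p_1=a,p_2,\dots\in Z^*$, nonnegative on $\Lambda$, such that
$$\Lambda\cap Z'=[\,z\in Z'\mid p_jz\ge0\text{ for all }j\,].\tag{4}$$

By [9, Lemma A1.1], for any nonnegative measurable functions $h_k$ there are $h_n'\in\operatorname{co}[\,h_k\mid k\ge n\,]$ which converge a.e. in $[0,\infty]$. Apply Mazur's theorem to $Lx_k$, then apply this lemma successively for each $p_j$, using $p_j(g_k-\varphi)\ge0$, and diagonalize. We obtain $(z_n,v_n)\in\operatorname{co}[\,(g_k,Lx_k)\mid k\ge n\,]$ and measurable functions $\pi_j\ge p_j\varphi$ with
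$$v_n\to Lx,\qquad p_jz_n\to\pi_j\quad\text{a.e.}$$
By Fatou's lemma each $\pi_j$ is integrable, and
$$\int\pi_j\,d\mu\le p_jI_0,\qquad\int\pi_1\,d\mu\le m.\tag{5}$$

Fix $t$ outside a null set. Put $y_0=Mx(t)\in A(t)$, $v=Lx(t)$ and $Q=Q(t,y_0)$. Since $\|z_n(t)-\varphi(t)\|\le a(z_n(t)-\varphi(t))$, the sequence $z_n(t)$ is bounded. Let $\xi\in Z^{**}$ be a weak\* cluster point, so that $p_j\xi=\pi_j(t)$. We have $(g_k(t),Lx_k(t))\in Q(t,Mx_k(t))$ and $Mx_k(t)\to y_0$. Hence $(p\xi,v)$ belongs to the right side of (2) for each $p\in\Lambda^\#$. By (R3) and Lemma 2, $(\xi,v)\in\widehat Q$.

We claim that
$$\text{there is } z\in Z \text{ with }(z,v)\in Q\text{ and }\xi-z\in\widehat\Lambda.\tag{6}$$
If $Z$ is reflexive, take $z=\xi$. If $U$ is σ-compact, so is its closed subset $U(t,y_0)$. The image $\Sigma$ of this subset under the weakly continuous map $(g,f)(t,y_0,\cdot)$ is then a countable union of weakly compact sets, and $Q=\Sigma+(\Lambda\times\{0\})$. Theorem 2, applied in $Z\times B$ with the cone $\Lambda\times\{0\}$ and the functional $(a,0)$, gives (6).

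By (6), for almost every $t$ some $u\in U$ satisfies
$$(t,Mx(t),u)\in S,\qquad f(t,Mx(t),u)=Lx(t),\qquad p_jg(t,Mx(t),u)\le\pi_j(t)\quad(j\ge1).$$
These conditions define a set of pairs $(t,u)$ in $\alpha\otimes\mathcal B(U)$. For complete $\mu$ and Suslin $U$, any such set with nonempty sections has a measurable selection [5, Theorem III.22]. Let $u(t)$ be one. Then
$$\|g(t,Mx(t),u(t))-\varphi(t)\|\le\pi_1(t)-a\varphi(t),$$
so $(x,u)$ is admissible. By (4) and (5), $I[x,u]\le I_0$ and $aI[x,u]\le m$. Since $\Omega$ is closed, some $(x,\bar u)\in\Omega$ satisfies the same two inequalities. It is the required optimum. ∎

Clearly (ii) implies (iii).

PROOF THAT (iii) IMPLIES (i). Suppose that $Z$ is not reflexive and $U$ is not σ-compact. We construct a regular problem whose set of costs is a translate of $\Lambda$ with its vertex removed.

Choose a closed separable nonreflexive subspace $Z'\subset Z$, a unit vector $e\in Z'$, and $b\in Z^*$ with $be=1$. Put
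$$F=Z'\cap\ker b,\qquad\Lambda=[\,se+w\mid w\in F,\ \|w\|\le s\,],\qquad\Lambda_n=[\,\lambda\in\Lambda\mid b\lambda\ge1/n\,].$$
Then (1) holds with $a=2b$. The reflection $R(se+w)=se-w$ of $Z'$ preserves $b$ and $\Lambda$. Choose functionals $p_j$ as in (4).

Since $F$ is not reflexive, its unit ball contains a decreasing sequence of nonempty closed convex sets with empty intersection (Šmulian; see [10, V.6.2]). Picking a point from each and passing to a subsequence, we obtain $w_n\in F$ and numbers $c_j$ with
$$\|w_n\|\le1,\qquad\bigcap_m\operatorname{cl}\operatorname{co}[\,w_n\mid n\ge m\,]=\emptyset,\qquad\lim_np_jw_n=c_j.\tag{7}$$
Define
$$P=\operatorname{cl}\operatorname{co}\bigcup_n\,(e+w_n+\Lambda_n)\times\{(1/n,1/n^2)\}\ \subset\ \Lambda\times\mathbb R^2.$$
This set is Polish, and $P+(\Lambda\times\{0\})=P$. By Hurewicz's theorem [13, 21.18], a Suslin metric space which is not σ-compact contains a closed copy of $\mathcal N$. Hence there are a closed set $U_0\subset U$ and a continuous surjection $u\mapsto(z(u),v(u))$ of $U_0$ onto $P$.

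Let $G=[0,1]$ with Lebesgue measure, let $Y$ be a point, and let $U(t,y)=U_0$. Put
$$f=v(u),\qquad g=z(u)\ \text{ for }t\le\tfrac12,\qquad g=Rz(u)\ \text{ for }t>\tfrac12.$$
Let $X=X_0=\{0,1,\frac12,\frac13,\dots\}\subset\mathbb R$, let $Lx$ be the constant function $(x,x^2)$, and let $\Omega$ consist of all admissible pairs. The sets $Q$ are $P$ and its reflection. Conditions (C) and (R1)–(R3) hold, with $\varphi=0$.

Let $x\in X$ and $(z,x,x^2)\in P$. This point is the limit of a sequence of points of the form
$$\Big(e+\sum\theta_nw_n+\lambda,\ \sum\theta_n/n,\ \sum\theta_n/n^2\Big),$$
where $(\theta_n)$ is a finitely supported probability vector, $\lambda\in\Lambda$, and $b\lambda\ge\sum\theta_n/n$. Along this sequence $\sum\theta_n(1/n-x)^2\to0$.

If $x=1/k$, then $\theta_k\to1$, so $z\in e+w_k+\Lambda_k$. Conversely, every such $z$ occurs. The terms $\pm w_k$ cancel on integration, so the costs with $x=1/k$ fill exactly $e+\Lambda_k$.

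If $x=0$, then $\theta_n\to0$ for each $n$. By (7),
$$p_jz\ge p_je+c_j,\qquad p_jRz\ge p_je-c_j.$$
Also $bz>1$. Otherwise $b\lambda\to0$, hence $\lambda\to0$, and $\sum\theta_nw_n$ would converge to a point of the empty intersection in (7). Integrating, any cost $I$ with $x=0$ satisfies $p_jI\ge p_je$ for all $j$, and $bI>1$. Thus $I\in e+(\Lambda\setminus\{0\})$.

Altogether $I(\Omega)=e+(\Lambda\setminus\{0\})$. The problem is regular, and each cost $e+\lambda$ is improved by the cost $e+\lambda/2$. ∎

REMARK 2. For nonreflexive $Z$, property (Q) cannot replace (Q$_s$), even when $U$ is σ-compact. Take $Z=L_1[0,1]$ with its positive cone and $G=[0,1]$. Let $h_n(t)$ be $n$ times the indicator of the interval containing $t$ in the partition of $[0,1]$ into $n$ equal parts. Let $X=Y=\{0,1,\frac12,\dots\}$, $Mx\equiv x$, $Lx\equiv0$, and $U=\{0,1,2,\dots\}\times[0,1]$.

At $y=1/n$ allow the controls $(n,\theta)$, with $f=1-\theta$ and $g=\theta(1+1/n)h_n(t)$. At $y=0$ allow only $(0,0)$, with $f=1$ and $g=0$. Every $(z,v)$ in $\operatorname{cl}\operatorname{co}\bigcup[\,Q(t,y)\mid y\le1/m\,]$ satisfies
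$$z\ge0,\qquad0\le1-v\le\int_{|s-t|\le1/m}z(s)\,ds.$$
So (Q) holds at $y=0$, where $Q=\Lambda\times\{1\}$, and it is clear elsewhere. The costs are the constant functions $1+1/n$, and none is minimal.

**5. A special case.** Let $Z$ be any Banach space, let $\Lambda\subset Z$ satisfy (1), and let $G=[0,1]$. Let $A(t)\subset\mathbb R^n$, and let the control sets $U(t)\subset U$ be independent of the state. Suppose that $f:S\to\mathbb R^n$ and $g:S\to\Lambda$ satisfy (C), and that
$$ag(t,x,u)\ge\Phi(|f(t,x,u)|),$$
where $\Phi\ge0$ is continuous and $\Phi(r)/r\to\infty$ as $r\to\infty$. Given a compact set $B_0$ and a closed set $B_1$ in $\mathbb R^n$, let $\Omega$ consist of all pairs of an absolutely continuous $x$ and a measurable $u$ for which $g(\cdot,x,u)$ is integrable and
$$x'=f(t,x,u),\quad x(t)\in A(t),\quad u(t)\in U(t)\quad\text{a.e.},\qquad x(0)\in B_0,\quad x(1)\in B_1.$$

**COROLLARY 2.** *In this setting let $\Omega\neq\emptyset$, and suppose that for almost every $t$ one of the following holds.*

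(a) *The sets $Q(t,x)$ are closed and convex, and for all $x,x_0\in A(t)$ and $u\in U(t)$,*
$$\|g(t,x,u)-g(t,x_0,u)\|+|f(t,x,u)-f(t,x_0,u)|\le\omega_t(|x-x_0|)\,(1+ag(t,x,u)),$$
*where $\omega_t$ is nondecreasing and $\omega_t(0+)=0$.*

(b) *The set $\Gamma=[\,(x,z,v)\mid x\in A(t),\ (z,v)\in Q(t,x)\,]$ is closed and convex.*

*If $U$ is σ-compact, for instance $U=\mathbb R^m$, then below the cost of every pair in $\Omega$ lies the cost of a Pareto optimum. If $Z$ is not reflexive and $U$ is Suslin but not σ-compact, for instance $U=\ell_2$, then for some such cone some such problem with $n=2$ has no Pareto optimum.*

PROOF. Take $X=W^{1,1}([0,1],\mathbb R^n)$ with its weak topology, define $X_0$ by the boundary conditions, and put $Lx=x'$, $Mx=x$. Condition (R1) holds with $\varphi=0$. Condition (R2) follows from the growth hypothesis by de la Vallée Poussin's criterion. To verify (2) at $(t,x_0)$, take $(r,v)$ and $(z_k,v_k)$ as in (3), and recall that $(z_k)$ is bounded.

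In case (a), the inequality
$$\operatorname{dist}\big((z,w),Q(t,x_0)\big)\le\omega_t(1/k)(1+az)$$
holds on $Q(t,x)$ whenever $|x-x_0|\le1/k$. Its left side is convex and its right side is affine, so it holds at $(z_k,v_k)$. Hence $(r,v)\in\operatorname{cl}Q_p(t,x_0)$.

In case (b), there are $x_k\to x_0$ with $(x_k,z_k,v_k)\in\Gamma$. Thus $(x_0,\xi,v)\in\widehat\Gamma$ for a weak\* cluster point $\xi$ of $(z_k)$. The set $\Gamma$ is the sum of the cone $\{0\}\times\Lambda\times\{0\}$ and a weakly continuous image of the σ-compact set $A(t)\times U(t)$. Theorem 2 gives $(z,v)\in Q(t,x_0)$ with $pz\le p\xi=r$. Adding a suitable element of $\Lambda$ to $z$, we get $(r,v)\in Q_p(t,x_0)$.

The first assertion now follows from Theorem 1. For the second, use the data $\Lambda$, $U_0$, $f$, $g$ from the proof that (iii) implies (i), with
$$A(t)=\mathbb R^2,\qquad B_0=\{0\},\qquad B_1=[\,(s,s^2)\mid s=0,1,\tfrac12,\dots],\qquad\Phi(r)=r^2/2.$$
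Both (a) and (b) hold. Since $f_2\ge f_1^2$, the condition $x(1)=(s,s^2)$ forces $f=(s,s^2)$ a.e. The set of costs is therefore again $e+(\Lambda\setminus\{0\})$. ∎

REFERENCES

1. E. P. Avgerinos and N. S. Papageorgiou, *Pareto optimality for nonlinear infinite dimensional control systems*, Internat. J. Math. Math. Sci. **13** (1990), 233–242.
2. E. J. Balder and C. Hess, *Fatou's lemma for multifunctions with unbounded values*, Math. Oper. Res. **20** (1995), 175–188.
3. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.
4. B. Cascales, J. Orihuela and A. Pérez, *One-side James' compactness theorem*, arXiv:1508.00496.
5. C. Castaing and M. Valadier, *Convex analysis and measurable multifunctions*, Lecture Notes in Math., vol. 580, Springer, Berlin, 1977.
6. L. Cesari and M. B. Suryanarayana, *Existence theorems for Pareto optimization in Banach spaces*, Bull. Amer. Math. Soc. **82** (1976), 306–308.
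7. L. Cesari and M. B. Suryanarayana, *Existence theorems for Pareto optimization; multivalued and Banach space valued functionals*, Trans. Amer. Math. Soc. **244** (1978), 37–65.
8. C. A. De Bernardi and L. Veselý, *On support points and support functionals of convex sets*, Israel J. Math. **171** (2009), 15–27.
9. F. Delbaen and W. Schachermayer, *A general version of the fundamental theorem of asset pricing*, Math. Ann. **300** (1994), 463–520.
10. N. Dunford and J. T. Schwartz, *Linear operators.* I, Interscience, New York, 1958.
11. V. P. Fonf and J. Lindenstrauss, *Boundaries and generation of convex sets*, Israel J. Math. **136** (2003), 157–172.
12. R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113** (1964), 129–140.
13. A. S. Kechris, *Classical descriptive set theory*, Springer, New York, 1995.
14. C. Olech, *Existence theorems for optimal problems with vector-valued cost function*, Trans. Amer. Math. Soc. **136** (1969), 159–180.
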